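\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\ha{\hat{a}}
\def\hb{\hat{b}}
\def\hR{\hat{R}}
\def\bR{\mathbb{R}}
\def\eps{\varepsilon}
\def\tl{\tilde{\ell}}
\def\tF{\tilde{F}}
\def\tq{\tilde{q}}
\def\tk{\tilde{\kappa}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Admissible consistent circle fits\\ under Gaussian noise have no moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov showed that the orthogonal least squares estimates of the
center and radius of a circle have infinite means. We show that
infinite means are a necessary feature of optimal fits. Let the errors
be isotropic Gaussian, of a size known up to a constant factor, and
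judge a fit by the mean squared distance from the true points to the
fitted curve. If a fit is admissible, and consistent in the small noise
limit, then its center and radius have tails at least as heavy as the
Cauchy law. Hence every consistent fit with a finite mean is dominated
by a fit without moments. For known noise level and fits of bounded
risk, we bound from below the accuracy that is lost by cutting the tail
on nearly straight arcs. Under the same conditions we treat lines,
conics and other models, with the loss measured on the estimated true
points.
\end{abstract}

\section{Introduction}

Fitting a circle to noisy points is the simplest nonlinear
errors-in-variables problem. Its standard solution, the geometric fit,
minimizes the sum of squared distances from the data to the curve.
Chernov 2009 proved that the resulting center $(\ha,\hb)$ and radius
$\hR$ have no mean values. The algebraic fit of Delogne and K{\aa}sa
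has finite means, but is less accurate in practice. This led Chernov
back to a question that Anderson 1976 had faced for lines, namely
whether an estimate without moments should be preferred to one that has
them.

One might hope to avoid the choice by finding a third fit that has
moments and cannot be improved. We prove that, in the following
standard setting, no consistent fit does both.

We observe $n\ge3$ points of the plane, written as one vector
\begin{equation}\label{model}
  x=(x_1,\ldots,x_n)=\mu+s\,e\in\bR^{2n},
\end{equation}
where $e$ is a standard normal vector. The true configuration
$\mu=(\mu_1,\ldots,\mu_n)$ belongs to the set $M$ of all $n$-tuples of
distinct points on a common circle. Thus we use the functional model,
and the true curve is never a line. The noise level $s$ belongs to a
given nonempty set $S\subset[\sigma,K\sigma]$, where $\sigma>0$ and
$K\ge1$ are arbitrary. The case $S=\{\sigma\}$ is that of known noise.

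A \emph{contour} is a circle, a single point (a circle of radius zero),
or a line. For a line we put $|\ha|=|\hb|=\hR=\infty$. A \emph{fit} is
any measurable rule $\delta$, possibly randomized, that assigns a
contour to the data. No continuity or equivariance is required. The
loss of a contour $\Gamma$ and the risk of a fit are
\begin{equation}\label{loss}
  \ell(\mu,\Gamma)=\sum_{i=1}^n\dist(\mu_i,\Gamma)^2,\qquad
  r(\mu,s;\delta)=E_{\mu,s}\,\ell\bigl(\mu,\delta(x)\bigr).
\end{equation}
So the loss is the objective function of the geometric fit, evaluated
at the true points instead of the observed ones.

A fit $\delta'$ is \emph{nowhere worse} than $\delta$ if
$r(\cdot\,;\delta')\le r(\cdot\,;\delta)$ on $M\times S$. It
\emph{dominates} $\delta$ if, in addition, the inequality is strict
somewhere. A fit that is not dominated is \emph{admissible}. We call a
fit \emph{consistent} if, for some $s\in S$,
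\begin{equation}\label{cons}
  r(L\mu,s;\delta)/L^2\to0\quad\text{as }L\to\infty,
  \quad\text{for every }\mu\in M.
\end{equation}
This says that the relative error vanishes when the figure becomes
large compared with the noise. The number of points stays fixed, and
neither a rate nor uniformity in $\mu$ is assumed. Our main result is
the following.

\begin{theorem}\label{T1}
In the model \eqref{model} with the loss \eqref{loss}, let a fit be
consistent and admissible. Then for every $(\mu,s)\in M\times S$ there
is $c>0$ such that
\begin{equation}\label{tail}
  P_{\mu,s}\bigl(\min\{|\ha|,|\hb|,\hR\}>t\bigr)\ge c/t
  \qquad\text{for all }t\ge1 .
\end{equation}
In particular $E|\ha|=E|\hb|=E\hR=\infty$. Every consistent fit for
which one of these expectations is finite, at even one parameter point,
is dominated by a consistent fit that satisfies \eqref{tail}.
\end{theorem}

Both hypotheses are needed. The rule that always returns the same
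circle is admissible and has all moments. The geometric fit restricted
to radii at most $d+d^2/\sigma$, where $d$ is the diameter of the data,
is consistent and has all moments.

\section{Historical remarks}

The earlier theorems on missing moments in curve fitting concern
particular estimates. Anderson 1976 treated the orthogonal regression
line, Cheng and Kukush 2006 adjusted least squares, and Chernov 2009
the geometric circle fit; see also Al-Sharadqah, Chernov and Huang
2013. Chernov's theorem allows any continuous positive error densities.
Ours needs Gaussian errors, but applies to every fit in a class defined
by performance alone.

Estimates that do have moments have been studied as well. Fuller 1977
modified the maximum likelihood estimate in the linear problem so as to
restore its moments. Zelniker and Clarkson 2006 showed that the
Delogne--K{\aa}sa fit has a mean for $n>3$ and a variance for $n>4$.
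Circle fits have mostly been compared through small noise expansions,
as in Chernov and Lesort 2004 and Al-Sharadqah and Chernov 2009. Such
expansions do not detect the far tails.

In linear problems it is known that an estimate without moments
\emph{can} be optimal. Chamberlain 2007 proved a finite sample
optimality property of limited information maximum likelihood under a
bounded invariant loss, and Zaman 1981 discussed the choice of loss for
the reciprocal of a normal mean. We know of no earlier result saying
that an optimal curve fit \emph{must} lack moments.

Our proof rests on several known ideas. Admissible rules are nearly
Bayes (Stein 1955, Le Cam 1955, Farrell 1968). Bayes rules in normal
problems are smooth and are governed by the gradient of the log
marginal density, so truncated rules tend to be inadmissible (Sacks
1963, Brown 1971). The closest recent use of this principle that we
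know is by Andrews and Mikusheva 2022, who deduce the inadmissibility
of the generalized method of moments from a Lipschitz property. From
Chernov 2009 we take the observation that a curvature estimate which
crosses zero with bounded derivative produces a Cauchy tail.

These ideas alone do not give Theorem~\ref{T1}. The loss is not convex
in the contour, so a Bayes fit may jump across the lines without
meeting them. Also, the loss ignores the positions of the true points
along the curve. A posterior could therefore give the right circle
while placing those points badly, for instance in one cluster, where
the curvature is unstable. The main new step, Lemma~\ref{rigid}, shows
that this cannot happen at all circles at once.

\section{Methodological issues}

\textbf{The two classical fits.} The function $\sqrt{\ell(\cdot,\Gamma)}$
is 1-Lipschitz, so the geometric fit has loss at most $4|x-\mu|^2$ and
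risk at most $8ns^2$. Thus consistent fits of bounded risk exist. The
Delogne--K{\aa}sa fit is also consistent. Indeed, it commutes with
dilations, it is exact and continuous at each $\mu\in M$, and its
distances to the data are at most $n^{1/4}d$, so dominated convergence
applies. By Theorem~\ref{T1}, for $n>3$ it is dominated by a fit
without moments. The same holds for any consistent modification of
either fit that has a finite mean. If one improves such a fit until no
further improvement is possible, its moments disappear.

\medskip\textbf{The price of finite moments.} The constant in
\eqref{tail} may be extremely small, and inadmissibility by itself says
nothing about the size of the possible gain. On nearly straight arcs we
can quantify both. For an arc of unit length, $1/\sigma$ is the order
of the largest radius that the data can resolve.

\begin{theorem}\label{T2}
Let $S=\{\sigma\}$. Fix $B>0$ and a configuration $z$ of $n\ge3$
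distinct collinear points. There are $c,\sigma_0>0$ with the following
property. Let $\sigma<\sigma_0$, $t\ge1/\sigma$, and let $\mu^*\in M$
satisfy $|\mu^*-z|\le\sigma$. If a fit has risk at most $B\sigma^2$ on
$M$, then at least one of the following holds:
\begin{itemize}
\item[(a)] $P_{\mu^*}(\hR>t)\ge c/(\sigma t)$;
\item[(b)] another fit is nowhere worse, and its risk at $\mu^*$ is
smaller by at least $c\sigma^2(\sigma t)^{-3}$.
\end{itemize}
\end{theorem}

For example, suppose such a fit has $E_{\mu^*}(\sigma\hR)^p\le m$, where
$m\ge1$. If $p>1$, Markov's inequality shows that its risk at $\mu^*$
can be lowered by $c'\sigma^2m^{-3/(p-1)}$ at no cost elsewhere. If
$p=1$, integrating (a) shows that it can be lowered by
$c'\sigma^2e^{-Cm}$. For fixed $m$ these gains are of order $\sigma^2$,
the order of the risk bound itself.

\medskip\textbf{Lines, conics and other models.} Often the true points
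are estimated together with the curve. Then a version of
Theorem~\ref{T2} holds very generally. Let $x$ be normal in $\bR^N$
with covariance $\sigma^2I$, $\sigma$ known, and mean $\mu$ in a set
$\Theta$. Estimates $\hat\mu$ take values in the closure
$\bar\Theta$, and the loss is $|\hat\mu-\mu|^2$. Let $\psi$ be a
parameter, that is, a measurable function on $\bar\Theta$ with
possibly infinite values. We say that $\psi$ has an \emph{interior
pole} at $z\in\bar\Theta$ if, near $z$, the set $\bar\Theta$ is a
smooth submanifold without boundary and $|\psi|\ge1/|\zeta|$, where
$\zeta$ is a smooth function on $\bar\Theta$ with $\zeta(z)=0$ and
$d\zeta(z)\neq0$.

\begin{theorem}\label{T3}
If $\psi$ has an interior pole at $z$, then Theorem~\ref{T2} holds in
this model, with $\Theta$ in place of $M$ and $|\psi(\hat\mu)|$ in
place of $\hR$. In this generality the exponent $3$ cannot be lowered.
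\end{theorem}

The slope of a line has an interior pole at any configuration of
distinct points on a vertical line. If the true curve may be an ellipse
or a hyperbola, the distance from its center to the origin has one at
any configuration of $n\ge5$ distinct points on a parabola; here
$\zeta$ is a multiple of the discriminant. Both models are invariant
under dilations. So in both, for every $\sigma>0$, each admissible
estimate of bounded risk has $E|\psi(\hat\mu)|=\infty$.

\medskip\textbf{Errors in the coefficients.} Chernov suggests passing
to parameters that stay bounded near lines. One may ask whether
optimality in such parameters leads to a different conclusion. Describe
a contour by a unit vector $\pm A\in\bR^4$ through the equation
\[
  A_1(\xi^2+\eta^2)+A_2\xi+A_3\eta+A_4=0
\]
for its points $(\xi,\eta)$. Let $A(\mu)$ describe the true circle, and
let a fit return any unit vector, with $\ha=\hb=\hR=0$ if the equation
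has no real solutions.

\begin{theorem}\label{T4}
Let $S=\{\sigma\}$ and let the loss be $1-(A\cdot A(\mu))^2$. There are
a finite set $T\subset M$ and $\beta>0$, depending only on $n\ge3$,
such that for $\sigma<\beta$ every admissible fit with risk below
$\beta$ on $T$ satisfies \eqref{tail}.
\end{theorem}

\textbf{Limits of the results.} Our losses all regard a very large
circle as close to a line. Under squared error in $R$, or in a slope,
an estimate of finite risk has moments by definition; see Tsukuma 2018
for admissible slope estimates of that kind. We do not treat a
completely unknown noise level, $S=(0,\infty)$. Theorem~\ref{T3} does
not apply at parabolas if the true conic is known to be an ellipse.
Finally, we do not claim that the geometric fit is admissible.

\section{Proof of Theorem \ref{T1}}

\textbf{A simple case.} Suppose we observe one normal variable whose
mean is the curvature, and the loss is quadratic. A Bayes estimate is a
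posterior mean, hence a smooth function of the observation. If it is
accurate for both signs of the curvature, it vanishes somewhere, and
near that point its reciprocal is not integrable. We will follow this
outline.

\medskip\textbf{General case.} The letters $c,C$ denote positive
constants that may change from line to line. A \emph{prior} is a
nonzero finite measure $\pi$ on $M\times S$ with finite support. We
write $\av{\cdot}_x$ for the posterior expectation given $x$, and put
\[
  F(x,\Gamma)=\av{\ell(\mu,\Gamma)}_x,\qquad
  \Delta(x,\Gamma)=F(x,\Gamma)-\min_{\Gamma'}F(x,\Gamma').
\]
We call $\Delta$ the \emph{excess}. Contours are said to converge if
their distance functions converge pointwise. Together with the empty
set, which has infinite loss, they form a compact metrizable space.

The first lemma is a form of Stein's necessary condition for
admissibility. We write $r(\gamma;\delta)$ for the integral of the risk
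against $\gamma$.

\begin{lemma}\label{stein}
Let $\gamma$ be a prior, $\delta$ a fit with $r(\gamma;\delta)<\infty$,
and $\eps>0$. Suppose that no fit $\delta'$ that is nowhere worse than
$\delta$ has $r(\gamma;\delta')\le r(\gamma;\delta)-\eps$. Then there is
a prior $\pi$ whose excess satisfies
\[
  \int E_{\theta}\,\Delta\bigl(x,\delta(x)\bigr)\,d\gamma(\theta)<\eps .
\]
\end{lemma}

\begin{proof}
We use the following classical fact (Le Cam 1955). For a dominated
model, a compact metrizable action space and a nonnegative lower
semicontinuous loss, the randomized rules form a convex set that is
compact in a topology making all risks lower semicontinuous. In our
model a rule with finite risk at one parameter point almost surely
avoids the empty set, so it is a fit.

By compactness there is a finite set $J$ of parameter points, at which
$\delta$ has finite risk, such that the inequalities
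\[
  r(\gamma;\delta')\le r(\gamma;\delta)-\eps,\qquad
  r(\theta;\delta')\le r(\theta;\delta)\quad(\theta\in J)
\]
have no common solution. The real vectors that majorize the left sides
for some $\delta'$ form a closed convex set. Separating it strictly
from the vector of right sides, we obtain $\alpha\ge0$ and a measure
$\pi'\ge0$ on $J$ such that
\[
  r(\alpha\gamma+\pi';\delta')>r(\alpha\gamma+\pi';\delta)-\alpha\eps
\]
whenever the left sides are finite. Taking $\delta'=\delta$ gives
$\alpha>0$. Put $\pi=\gamma+\pi'/\alpha$ and let $\delta'$ be a Bayes
rule for $\pi$. Its contours meet a fixed disk, so its risks are
finite. Hence
$\int E_\theta\Delta(x,\delta(x))\,d\pi=r(\pi;\delta)-r(\pi;\delta')<\eps$.
Since $\pi\ge\gamma$, the lemma follows.
\end{proof}

The next lemma says that a posterior which finds the right circle at
enough test configurations must also find the true points, even near a
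line.

\begin{lemma}[Rigidity]\label{rigid}
Fix $n$, $K$, $z\in\bar M$ and $\eps_0>0$. There are a finite set
$T_0\subset M$ and $\beta_0>0$ with the following property. Let
$\sigma<\beta_0$ and let $\pi$ be a prior on
$M\times[\sigma,K\sigma]$. Suppose that for every $w\in T_0$ there are
$x$ and $\Gamma$ with
\begin{equation}\label{test}
  |x-w|+\ell(w,\Gamma)+\Delta(x,\Gamma)<\beta_0 .
\end{equation}
Then $\av{|\mu-z|^{10}}_x<\eps_0$ whenever $|x-z|<\beta_0$.
\end{lemma}

\begin{proof}
Suppose not. Take $\beta_0=1/j$ and finite sets increasing to a dense
subset $T_\infty$ of $M$. We obtain $\sigma_j\to0$, priors $\pi_j$, and
points $z_j\to z$ at which the conclusion fails. For each
$w\in T_\infty$ we also obtain data vectors $x^j\to w$ and contours
$\Gamma_j$ with $\ell(w,\Gamma_j)+\Delta(x^j,\Gamma_j)\to0$. We often
omit the index $j$.

Let $\phi_s$ be the density of $se$, and put
\[
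  m(x)=\int s^2\phi_s(x-\mu)\,d\pi_j,\qquad u_j=\sigma^2\log m .
\]
We multiply $\pi_j$ by a constant so that $u_j(0)=0$. Let $\Pi_x$ be
the probability measure $s^2\phi_s(x-\mu)\,d\pi_j/m(x)$, and let
$\lambda=\sigma^2/s^2\in[K^{-2},1]$. The posterior is
$\lambda\Pi_x/\bar\lambda$, where
$\bar\lambda=\int\lambda\,d\Pi_x\in[K^{-2},1]$. Differentiation gives
\begin{equation}\label{grad}
  \nabla u_j(x)=\int\lambda(\mu-x)\,d\Pi_x=\bar\lambda\,\av{\mu-x}_x .
\end{equation}
The function $v_j=u_j+|x|^2/2$ is convex, because $s\ge\sigma$ and sums
of log-convex functions are log-convex.

\emph{Step 1: compactness.} Let $w\in T_\infty$ lie on the circle with
center $o$ and radius $\rho$. This is the only contour containing $w$,
so the centers and radii of $\Gamma_j$ tend to $o$ and $\rho$. For a
fixed center, $F$ is a quadratic polynomial in the radius. Its leading
coefficient is $n$, and it is smallest at the mean distance to the
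center. Since the excess tends to zero,
\begin{equation}\label{radius}
  \sum_i\av{|\mu_i-o|}_{x^j}\to n\rho .
\end{equation}
With \eqref{grad} this gives $\limsup|\nabla u_j(x^j)|\le2n\rho$.

The set $M$ is invariant under multiplication by nonzero reals. It
spans $\bR^{2n}$, since $\bar M$ contains every configuration with only
one nonzero point. So any compact set lies in the interior of the
convex hull of finitely many points of $T_\infty$. For $x$ in that
compact set and for each of the corresponding sequences $x^j$,
convexity gives
\[
  \nabla v_j(x)\cdot(x^j-x)\le\nabla v_j(x^j)\cdot(x^j-x)\le C .
\]
Hence the gradients of $v_j$ are locally uniformly bounded. Passing to
a subsequence, we may assume that $u_j\to u$ locally uniformly, where
$v=u+|x|^2/2$ is convex.

\emph{Step 2: $u\le0$ on $\bar M$.} For $w$ as above write
$w_i=o+\rho\nu_i$, where $|\nu_i|=1$, and let
$\nu=(\nu_1,\ldots,\nu_n)$. Put
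\[
  Q_j=\sum_i\av{\,|\mu_i-o|-(\mu_i-o)\cdot\nu_i\,}_{x^j}\ge0 .
\]
By \eqref{grad} and \eqref{radius},
\begin{equation}\label{radial}
  \nabla u_j(x^j)\cdot\nu=-\bar\lambda Q_j+o(1).
\end{equation}
A limit point $p$ of $\nabla u_j(x^j)$ therefore satisfies
\begin{equation}\label{sub}
  w+p\in\partial v(w),\qquad|p|\le2n\rho,\qquad p\cdot\nu\le0 ,
\end{equation}
where $\partial v$ is the subdifferential. Its graph is closed, so such
a $p$ exists for every $w\in M$.

Letting $\rho\to0$, we see that $\mathbf o\in\partial v(\mathbf o)$ for
every $\mathbf o=(o,\ldots,o)$. On the plane of these vectors $u$ is
locally Lipschitz with zero derivative almost everywhere, so
$u(\mathbf o)=u(0)=0$. Now fix $o$ and $\nu$ and put
\[
  D(\rho)=-u(\mathbf o+\rho\nu).
\]
The whole ray $\rho>0$ lies in $M$. At almost every $\rho$ we have
$D'(\rho)=-p\cdot\nu$ for each $p$ with $w+p\in\partial v(w)$. So
\eqref{sub} gives
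\begin{equation}\label{Dquad}
  0\le D(\rho)\le C\rho^2 .
\end{equation}
In particular $u\le0$ on $\bar M$.

\emph{Step 3: a bound on the posterior.} We claim that for any sequence
$y_j\to y\in\bar M$ and any integer $k\ge1$,
\begin{equation}\label{LD}
  \limsup_j\int\bigl(\lambda|\mu-y|^2\bigr)^k\,d\Pi_{y_j}
  \le\bigl(-2u(y)\bigr)^k .
\end{equation}
For a unit vector $h$, Step 1 gives
\[
  \int\exp\Bigl(\frac{h\cdot(\mu-y_j)-1/2}{s^2}\Bigr)d\Pi_{y_j}
  =\frac{m(y_j+h)}{m(y_j)}\le e^{C/\sigma^2}.
\]
Thus
$\Pi_{y_j}\{h\cdot(\mu-y_j)>t\}\le\exp\{(C-(t-\frac12)/K^2)/\sigma^2\}$
for $t\ge\frac12$. So for a large fixed $H$ the region $|\mu|>H$
contributes $o(1)$ to \eqref{LD}.

Cover $M\cap\{|\mu|\le H\}$ by $O(\sigma^{-2n})$ balls of radius
$\sigma$ centered in that set. For the ball with center $w'$, Step 2
gives
\[
  \int_{\rm ball}s^2\phi_s(0)\,d\pi_j\le e^{1/2}m(w')\le
  e^{o(1)/\sigma^2},
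\]
uniformly over the balls. Also
$\phi_s(y_j-\mu)=\phi_s(0)\exp(-\lambda|\mu-y_j|^2/2\sigma^2)$ and
$m(y_j)=\exp\{(u(y)+o(1))/\sigma^2\}$. Hence, for every $\eps>0$,
\[
  \Pi_{y_j}\bigl\{|\mu|\le H,\ \lambda|\mu-y_j|^2\ge-2u(y)+2\eps\bigr\}
  \le C\sigma^{-2n}e^{(o(1)-\eps)/\sigma^2}\to0 .
\]
This proves \eqref{LD}.

\emph{Step 4: $u=0$ on $\bar M$.} Return to $w\in T_\infty$. The
identity
\[
  |\mu_i-w_i|^2=\bigl(|\mu_i-o|-\rho\bigr)^2
  +2\rho\bigl(|\mu_i-o|-(\mu_i-o)\cdot\nu_i\bigr)
\]
shows that $2\rho\bar\lambda Q_j\le\int\lambda|\mu-w|^2\,d\Pi_{x^j}$.
By \eqref{radial} and \eqref{LD}, the vector $p$ in \eqref{sub} also
satisfies $-p\cdot\nu\le-u(w)/\rho$. As before, this extends to all
$w\in M$. Therefore
\[
  D'(\rho)\le D(\rho)/\rho\qquad\text{for almost all }\rho>0 .
\]
So $D(\rho)/\rho$ is nonincreasing. By \eqref{Dquad} it is nonnegative
and tends to zero as $\rho\to0$. Hence $D\equiv0$, and $u=0$ on
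$\bar M$.

Finally apply \eqref{LD} with $y_j=z_j$ and $k=5$. It gives
$\av{|\mu-z|^{10}}_{z_j}\to0$, a contradiction.
\end{proof}

Now let $z$ consist of $n$ distinct collinear points. Choose Cartesian
coordinates $(\xi,\eta)$ in which their line is the horizontal axis
$\eta=0$. We describe nearby contours, in the manner of Karim\"aki
1991, by vectors $q=(h,\varphi,\kappa)$. The contour $q$ is the circle
with center $(h+1/\kappa)(-\sin\varphi,\cos\varphi)$ and radius
$1/|\kappa|$, or the limiting line if $\kappa=0$. We write
$Y=Y(\mu)\in\bR^n$ for the vector of vertical coordinates of $\mu$.

The loss is not smooth where a point $\mu_i$ is the center of the
contour, and a posterior may charge very distant points. So we pass to
a smoothed loss.

\begin{lemma}[Regularity]\label{reg}
There are positive constants $\varrho,\eps_0,c,C$, depending only on
$z$, and a smooth function $\tl(\mu,q)\ge0$ on
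$\bR^{2n}\times\{|q|\le\varrho\}$, with $\tl\le\ell$ and
\begin{equation}\label{score}
  |\nabla_q\tl(\mu,q)|\le C(1+|\mu|)^5\bigl(|Y|+|q|\bigr),
\end{equation}
such that the following holds. Let $\av{\cdot}$ be the expectation
under a probability measure on $\bar M$ with
$\av{|\mu-z|^{10}}<\eps_0$, and let $\Delta$ be the excess of
$\av{\ell(\mu,\cdot)}$.
\begin{itemize}
\item[(a)] On the ball $|q|\le\varrho$ the function
$\tF(q)=\av{\tl(\mu,q)}$ has Hessian between $cI$ and $CI$, and an
interior minimizer $\tq=(\tilde h,\tilde\varphi,\tk)$.
\item[(b)] On this ball
$\Delta(q)\ge c|q-\tq|^2-C\min\{|\kappa|,|\tk|\}^4$. All other contours
have $\Delta\ge c$.
\item[(c)] $|\av Y|\le C|\tq|+\frac12\av{|Y|^2}^{1/2}$.
\end{itemize}
The radius $\varrho$ may be taken as small as we wish.
\end{lemma}

This is an analogue, for posteriors, of Lemma 3 in Chernov 2009. We
prove it in the Appendix. Part (b) implies that for all large $t$,
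\begin{equation}\label{gap}
  |\tk|\le\frac1{2t}\ \text{ and }\ \Delta(\Gamma)<\frac c{t^2}
  \quad\Longrightarrow\quad
  \Gamma=q\ \text{ with }\ |q|\le\varrho,\ |\kappa|<\frac1t ,
\end{equation}
with a smaller constant $c$.

\begin{lemma}[Crossing]\label{cross}
Let $f$ be $\Lambda$-Lipschitz on a ball of radius $2H$ in $\bR^N$.
Suppose $f\ge b>0$ at one point of the concentric ball of radius $H$,
and $f\le-b$ at another. Then for $0<\eps\le b/2$ the set
$\{|f|\le\eps\}$ has volume at least $c\eps$, where $c$ depends only on
$N,H,b,\Lambda$.
\end{lemma}

\begin{proof}
Translate the segment joining the two points by a vector orthogonal to
it, of length less than $\min\{H,b/2\Lambda\}$. On the translate $f$
runs from $b/2$ or more to $-b/2$ or less, so $|f|\le\eps$ on a piece
of length at least $2\eps/\Lambda$. Now apply Fubini's theorem.
\end{proof}

\emph{Proof of Theorem \ref{T1}.} We first prove a finite sample
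statement.

\begin{itemize}
\item[$(*)$] There are a finite set $T\subset M$ and $\beta>0$,
depending only on $n$ and $K$, such that \eqref{tail} holds whenever
$\sigma<\beta$, the fit $\delta$ is admissible, and
$r(w,s;\delta)<\beta$ for some $s\in S$ and all $w\in T$.
\end{itemize}

Take $z$ on the bisector of the first quadrant of the original
coordinate system, and keep the origin when passing to $(\xi,\eta)$. If
$\varrho$ is small, every contour with $|q|\le\varrho$ has both
original center coordinates at least $R/2$ in absolute value.
Lemma~\ref{reg} provides $\eps_0$, and then Lemma~\ref{rigid} provides
$T_0$ and $\beta_0$. Let $U=\{x:|x-z|<\beta_0\}$. For a small
$\kappa_0>0$ choose $z^\pm\in M$ within $\beta_0/4$ of $z$, lying on the
circles $q^\pm=(0,0,\pm\kappa_0)$, and so close to $z$ that
Lemma~\ref{reg} applies to the unit masses at $z^\pm$. Put
$T=T_0\cup\{z^+,z^-\}$.

Let $0<\eps<\beta$. As $\delta$ is admissible, Lemma~\ref{stein}
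applies to the counting measure on $T\times\{s\}$. It gives a prior
with
\begin{equation}\label{small}
  E_{w,s}\,\Delta\bigl(x,\delta(x)\bigr)<\eps\qquad(w\in T).
\end{equation}
For each $w\in T$, the left side of \eqref{test} with
$\Gamma=\delta(x)$ has expectation at most $C\beta$. So it is at most
$C\beta$ for some $x$ and $\Gamma$. If $\beta$ is small,
Lemma~\ref{rigid} shows that Lemma~\ref{reg} applies to the posterior
at every $x\in U$. This defines $\tq(x)$ and $\tk(x)$ on $U$.

Let $x^\pm$ be the data vectors just found for $w=z^\pm$. Apply
Lemma~\ref{reg}(b) to the unit mass at $z^\pm$, whose minimizer is
$q^\pm$, and then to the posterior at $x^\pm$. We get
\[
  |\tq(x^\pm)-q^\pm|\le C\bigl(\sqrt\beta+\kappa_0^2\bigr).
\]
Choosing $\kappa_0$ and then $\beta$ small, we have
$\pm\tk(x^\pm)\ge\kappa_0/2$ and $|x^\pm-z|<\beta_0/2$. By the implicit
function theorem,
\begin{equation}\label{ift}
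  \nabla_x\tq=-(\nabla^2_q\tF)^{-1}
  \Cov_x\bigl(\nabla_q\tl(\mu,\tq),\ (\mu-x)/s^2\bigr),
\end{equation}
where the covariance is over the posterior law of $(\mu,s)$. So $\tk$
is $(C/\sigma^2)$-Lipschitz on $U$.

By Lemma~\ref{cross}, for large $t$ the set
$\{x\in U:|\tk(x)|\le1/2t\}$ has volume at least $c_1/t$. The constant
$c_1$ depends on $\sigma$, but not on $\eps$. The sampling density is
bounded below on $U$, so \eqref{gap}, \eqref{small} and Markov's
inequality give, for $w\in T$,
\[
  P_{w,s}\bigl(x\in U,\ \min\{|\ha|,|\hb|,\hR\}>t/2\bigr)
  \ge c_2/t-C\eps t^2 .
\]
Let $\eps\to0$. Any two sampling densities are comparable on $U$, so
\eqref{tail} follows at every parameter point for large $t$, and then
for all $t\ge1$. This proves $(*)$.

Now let $\delta$ be consistent and admissible. The fit
$\delta_L(x)=L^{-1}\delta(Lx)$ is admissible for the noise levels
$S/L$. Its risk at $(w,s/L)$ equals $r(Lw,s;\delta)/L^2$. For large $L$
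it satisfies the hypotheses of $(*)$, and scaling back gives
\eqref{tail} for $\delta$.

Lastly, let $\delta$ be consistent with a finite mean. By what we have
proved, it is dominated by some fit $\delta_1$. Order the fits that are
nowhere worse than $\delta_1$ by their risk functions. By the
compactness fact quoted in Lemma~\ref{stein}, every chain has a lower
bound, so Zorn's lemma gives a minimal element. That fit is admissible,
dominates $\delta$, and inherits \eqref{cons}. Hence it satisfies
\eqref{tail}. \qed

\section{Proofs of Theorems \ref{T2}--\ref{T4}}

For the quantitative results we must replace the Lipschitz constant
$C/\sigma^2$ by one that does not depend on $\sigma$. The next lemma
serves this purpose.

\begin{lemma}\label{cacc}
For a nonzero finitely supported measure on $\bR^N$, with variable $Z$,
let $\av{\cdot}_\omega$ be the expectation under its normalized tilt by
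$e^{\omega\cdot Z}$. Put $y(\omega)=\av Z_\omega$. Suppose that
\[
  |y|^2\le g+2\dv y\quad\text{for }|\omega|\le H+3,
\]
where $g\ge0$ has integral at most $C_0$ over this ball. Then
$\av{|Z|^4}_\omega\le C$ for $|\omega|\le H$, where $C$ depends only on
$N,H,C_0$.
\end{lemma}

\begin{proof}
Take a smooth cutoff $0\le\vartheta\le1$ supported in the ball and
equal to $1$ for $|\omega|\le H+2$. Integration by parts gives
\[
  \int\vartheta^2|y|^2\le C_0+4\int\vartheta|y|\,|\nabla\vartheta| ,
\]
so $\int\vartheta^2|y|^2\le C$. We have $y=\nabla\Psi$, where $\Psi$ is
the logarithm of the Laplace transform of the measure and is convex.
Hence $|y(\omega+h)|\ge|y(\omega)|/2$ for all $h$ making an angle of at
most $\pi/3$ with $y(\omega)$. It follows that $|y|\le C$ for
$|\omega|\le H+1$. For $|\omega|\le H$ and unit vectors $h$ we get
$\av{e^{h\cdot Z}}_\omega=e^{\Psi(\omega+h)-\Psi(\omega)}\le C$, which
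bounds all moments.
\end{proof}

Note that $\dv y$ is the trace of the covariance matrix of $Z$.

\medskip\emph{Proof of Theorem \ref{T2}.} Put $\tau=\sigma t\ge1$ and
$\eps=c_*\sigma^2\tau^{-3}$, where $c_*\in(0,1]$ will be chosen last.
All other constants depend only on $z$ and $B$. Suppose that no fit
that is nowhere worse than the given fit $\delta$ gains $\eps$ at
$\mu^*$. We will prove (a).

Take $T_0$ and $U$ from Lemmas~\ref{reg} and \ref{rigid}, as before.
Let $z^\pm\in M$ lie on the circles $q^\pm=(0,0,\pm H_0\sigma)$, near
$z$, and have the same horizontal coordinates as $z$. The constant
$H_0$ is fixed below. Put $T=T_0\cup\{z^+,z^-\}$. Let $\gamma$ be the
sum of a unit mass at $\mu^*$ and masses $\eps/(|T|B\sigma^2)$ at the
points of $T$. No fit can gain more than $B\sigma^2$ at any point, so
Lemma~\ref{stein} applies with $2\eps$. It gives a prior with
\begin{equation}\label{two}
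  E_{\mu^*}\Delta<2\eps,\qquad E_w\Delta\le2|T|B\sigma^2\quad(w\in T),
\end{equation}
where $\Delta=\Delta(x,\delta(x))$. For small $\sigma$,
Lemma~\ref{rigid} applies, and $\tq(x)$ is defined on $U$.

\emph{Sign changes.} Under $z^\pm$, with probability at least $3/4$,
\[
  |x-z^\pm|^2+\ell(z^\pm,\delta(x))+\Delta\le C\sigma^2 ,
\]
where $C$ does not depend on $H_0$. Two applications of
Lemma~\ref{reg}(b) then give
$|\tq(x)-q^\pm|\le C(\sigma+H_0^2\sigma^2)$. So we can fix $H_0$ such
that $\pm\tk(x)\ge\sigma$ on this event for all small $\sigma$.

Write $x=(\xi,\sigma\omega)$, where $\xi\in\bR^n$ now collects the
horizontal coordinates and $\sigma\omega$ the vertical ones. The vector
$\xi$ has the same law under $z^+$ and $z^-$. So there is a set $\Xi$
of such vectors, of probability at least $1/2$, such that for each
$\xi\in\Xi$ the function $\omega\mapsto\tk/\sigma$ takes a value
$\ge1$ and a value $\le-1$ in a fixed ball $|\omega|\le H$. The set
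$\Xi$ has volume at least $c\sigma^n$ and lies within $C\sigma$ of the
horizontal part of $z$.

\emph{A Lipschitz bound.} Apply Lemma~\ref{reg}(b) to the unit mass at
$z$ and to the posterior. For $x\in U$ and any contour $\Gamma$ we get
\[
  |\tq(x)|^2\le C\bigl(\ell(z,\Gamma)+\Delta(x,\Gamma)\bigr)
  \le C\bigl(\sigma^2+\ell(\mu^*,\Gamma)+\Delta(x,\Gamma)\bigr).
\]
Take $\Gamma=\delta(x)$ and integrate under $\mu^*$. The density is at
least $c\sigma^{-2n}$ on the set where $\xi\in\Xi$ and
$|\omega|\le2H+3$. By Markov's inequality, after discarding at most
half the volume of $\Xi$ we have
\begin{equation}\label{L2}
  \int_{|\omega|\le2H+3}|\tq/\sigma|^2\,d\omega\le C
  \qquad(\xi\in\Xi).
\end{equation}

Fix $\xi\in\Xi$ and put $Z=Y/\sigma$. The posterior law of $Z$ is the
tilt of a fixed measure by $e^{\omega\cdot Z}$. With $y=\av Z$,
Lemma~\ref{reg}(c) reads
$|y|\le C|\tq/\sigma|+\frac12(|y|^2+\dv y)^{1/2}$. Hence
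\[
  |y|^2\le C|\tq/\sigma|^2+\dv y .
\]
By \eqref{L2} and Lemma~\ref{cacc}, $\av{|Z|^4}\le C$ for
$|\omega|\le2H$. There Lemma~\ref{reg}(a) and \eqref{score} give
$|\tq|\le C|\nabla\tF(0)|\le C\sigma$. Now \eqref{ift}, \eqref{score}
and the Cauchy--Schwarz inequality give
\[
  |\nabla_\omega\tq|\le
  C\bigl|\Cov\bigl(\nabla_q\tl(\mu,\tq),Z\bigr)\bigr|\le C\sigma
  \qquad(|\omega|\le2H).
\]

\emph{Conclusion.} Apply Lemma~\ref{cross} to $\tk/\sigma$ for each
$\xi\in\Xi$, and integrate over $\Xi$. We obtain
$P_{\mu^*}(x\in U,\ |\tk|\le1/2t)\ge c_1/\tau$. Since $t\ge1/\sigma$ is
large, \eqref{gap} and \eqref{two} yield
\begin{equation}\label{final}
  P_{\mu^*}(\hR>t)\ge c_1/\tau-C\eps t^2=(c_1-Cc_*)/\tau .
\end{equation}
For small $c_*$ the right side is at least $c_*/\tau$, which is (a).
\qed

\medskip\emph{Proof of Theorem \ref{T3}.} Lemma~\ref{stein} holds here
with the same proof, the action space being $\bar\Theta$ with a point
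at infinity added. Choose $z^\pm\in\Theta$ with
$\pm\zeta(z^\pm)\ge H_0\sigma$ and $|z^\pm-z|\le CH_0\sigma$. Define
$\tau$, $\eps$ and $\gamma$ as above, with $T=\{z^+,z^-\}$. If no
estimate that is nowhere worse gains $\eps$ at $\mu^*$, we again obtain
a prior satisfying \eqref{two}.

Put $\omega=(x-z)/\sigma$, $Z=(\mu-z)/\sigma$ and $y=\av Z$. The
posterior mean is $\bar\mu=z+\sigma y$, and
\[
  \Delta=|\hat\mu-\bar\mu|^2-\dist(\bar\mu,\bar\Theta)^2,\qquad
  \dist(\bar\mu,\bar\Theta)^2\le\av{|\mu-\bar\mu|^2}=\sigma^2\dv y .
\]
Hence $|y|^2\le2\sigma^{-2}(|\hat\mu-z|^2+\Delta)+2\dv y$. Average over
the randomization, if any, and use the bounds on the risk and the
excess at $\mu^*$. Lemma~\ref{cacc} then shows that $y$ and its
derivative $\Cov(Z)$ are bounded on any fixed ball of vectors $\omega$,
uniformly in $\sigma$.

For small $\sigma$, on such a ball $\bar\mu$ is close to $z$. So it has
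a unique nearest point $\tilde\mu\in\bar\Theta$, and this point is a
Lipschitz function of $\bar\mu$. For every $\hat\mu\in\bar\Theta$, the
component of $\hat\mu-\tilde\mu$ normal to $\bar\Theta$ at $\tilde\mu$
is at most $C|\hat\mu-\tilde\mu|^2$ in length. Therefore
\[
  \Delta=|\hat\mu-\tilde\mu|^2
  -2(\hat\mu-\tilde\mu)\cdot(\bar\mu-\tilde\mu)
  \ge\tfrac12|\hat\mu-\tilde\mu|^2 .
\]
Under $z^\pm$ some outcome has
$|x-z^\pm|^2+|\hat\mu-z^\pm|^2+\Delta\le C\sigma^2$, with $C$
independent of $H_0$. Fix $H_0$ large, then a ball containing both
outcomes, and then $\sigma_0$. The function
$\omega\mapsto\zeta(\tilde\mu)/\sigma$ takes values $\ge1$ and $\le-1$
in this ball, and is $C$-Lipschitz on its double. By Lemma~\ref{cross},
with $P_{\mu^*}$-probability at least $c_1/\tau$ the vector $\omega$
lies in the double ball and $|\zeta(\tilde\mu)|\le1/2t$. On that event
$|\psi(\hat\mu)|\le t$ forces $\Delta\ge c/t^2$. We conclude as in
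\eqref{final}.

To see that the exponent is sharp, take $\Theta=\bR$, $\psi=1/\mu$ and
$z=\mu^*=0$, and rescale to $\sigma=1$. Let $\pi$ be a unit mass at
zero plus the measure $e^{-|\mu|}d\mu$. Its posterior mean is odd, has
positive derivative, and differs from $x$ by a bounded amount. Replace
all its values in $[-1/t,1/t]$ by $1/t$. The new estimate has risk
bounded uniformly in $t\ge1$, and $|\psi(\hat\mu)|\le t$. We have
changed the posterior mean by at most $2/t$ on an interval of length at
most $C/t$, so the Bayes risk has grown by at most $Ct^{-3}$. No
estimate that is nowhere worse can gain more than this at zero. \qed

\medskip\emph{Proof of Theorem \ref{T4}.} We follow the proof of $(*)$,
with the same $z$. Lemma~\ref{stein} holds for the new loss. Its excess
is
\[
  \Delta'(x,A)=\lambda_{\max}(\Sigma_x)-A^{\top}\Sigma_xA,\qquad
  \Sigma_x=\av{A(\mu)A(\mu)^{\top}}_x .
\]
Let $A^0$ describe the line through $z$. Choose $\eps_0$ so that
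$\av{|\mu-z|^{10}}_x<\eps_0$ implies
$\|\Sigma_x-A^0A^{0\top}\|<1/100$. Take $T_0$, $\beta_0$, $U$, $z^\pm$
and $T$ as before, and a prior satisfying \eqref{small} for $\Delta'$.

We claim that if $\beta$ is small, then \eqref{test} can be satisfied
for each $w\in T_0$, with $\Gamma$ the circle through $w$. Suppose this
fails for some $w$ along a sequence of fits and priors with
$\beta\to0$. Put $y=\av\mu_x$ and
$V=\av{|\mu-y|^2}_x=\sigma^2\dv y$. Each scalar coordinate of $y$ is
nondecreasing in the corresponding coordinate of $x$, so its arctangent
has variation at most $\pi$ in that coordinate. It follows that
\[
  E_w\bigl[V/(1+|y|^2)\bigr]\le C\sigma .
\]
We can therefore choose outcomes along which $x\to w$, $A\to A(w)$,
$\Delta'\to0$ and $V/(1+|y|^2)\to0$. Pass to a subsequence along which
$\Sigma_x\to\Sigma$. Then $A(w)$ is a top eigenvector of $\Sigma$, with
eigenvalue at least $1/4$.

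For a point $p$ of the plane let $\mathbf n(p)$ be the unit vector in
the direction $(|p|^2,p,1)$, so that $A(\mu)\cdot\mathbf n(\mu_i)=0$.
If $\mathbf n(\mu_i)$ tends to a constant vector $\mathbf n$ in
posterior probability, then $\Sigma\mathbf n=0$, and so
$A(w)\cdot\mathbf n=0$. If $|y|$ were unbounded, this would apply along
a subsequence to some $i$ with $\mathbf n=(1,0,0,0)$. That is
impossible, because $A_1(w)\ne0$. So $y$ is bounded, $V\to0$, and all
$n$ points of any limit of $y$ lie on $\Gamma$. Then
$\Delta(x,\Gamma)\le F(x,\Gamma)\le2\ell(y,\Gamma)+2V\to0$, which
proves the claim.

By Lemma~\ref{rigid}, $\Sigma_x$ is close to $A^0A^{0\top}$ throughout
$U$. Its top unit eigenvector $\tilde A(x)$, signed so as to be near
$A^0$, is $(C/\sigma^2)$-Lipschitz, and
$\Delta'\ge\frac12(1-(A\cdot\tilde A)^2)$. With the same sign
convention, $A_1(z^+)$ and $A_1(z^-)$ have opposite signs. So for small
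$\beta$, Lemma~\ref{cross} applies to $\tilde A_1$. Letting $\eps\to0$
as before, we find that for large $t$, with probability at least $c/t$,
we have $x\in U$, $|\tilde A_1|\le1/t$, and $|A-\tilde A|\le1/t$ for
one choice of the sign of $A$. On this event the center
$-(A_2,A_3)/2A_1$ has both coordinates of size at least $ct$, and the
radius $(A_2^2+A_3^2-4A_1A_4)^{1/2}/2|A_1|$ is at least $ct$. \qed

\section*{Appendix}

We prove Lemma~\ref{reg}. For a point $p=(\xi,\eta)$ put
\[
  u=\xi\cos\varphi+\eta\sin\varphi,\qquad
  v=-\xi\sin\varphi+\eta\cos\varphi-h .
\]
Its signed distance to the contour $q=(h,\varphi,\kappa)$ is
\[
  d(p,q)=\frac{2v-\kappa(u^2+v^2)}
  {1+\sqrt{(1-\kappa v)^2+\kappa^2u^2}} .
\]
Take a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1/32]$ and
$0$ on $[1/16,\infty)$, and define
\[
  \tl(\mu,q)=\sum_i\chi\bigl(\kappa^2|\mu_i|^2\bigr)\,d(\mu_i,q)^2 .
\]
Let $\varrho\le1/4$. On the support of the $i$th term we have
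$|\kappa v|\le1/2$, so $\tl$ is smooth. The substitution
$(u,v,\kappa)\mapsto(u/L,v/L,\kappa L)$ divides $d$ by $L$. Using it
with $L=1+|\mu_i|$, we see that all derivatives of $\tl$ in $(\mu,q)$
of order at most three are bounded by $C(1+|\mu|)^5$. Since
$1-\chi(t)\le(32t)^2$, we also have
$0\le\ell-\tl\le C\kappa^4(1+|\mu|)^6$. Hence, if $\eps_0\le1$,
\begin{equation}\label{close}
  0\le F(q)-\tF(q)\le C_1\kappa^4,\qquad F=\av{\ell(\mu,\cdot)},
\end{equation}
where $C_1$ does not depend on $\varrho$ or $\eps_0$.

At $q=0$ we have $d=\eta$ and $\nabla_qd=-(1,\xi,\xi^2/2)$. Let
$G(\mu)$ be the $n\times3$ matrix with rows $(1,\xi_i,\xi_i^2/2)$,
where $\xi_i$ is the horizontal coordinate of $\mu_i$. Then
\begin{equation}\label{score0}
  \nabla_q\tl(\mu,0)=-2G(\mu)^{\top}Y .
\end{equation}
Together with the bound on second derivatives, this gives
\eqref{score}.

(a) The matrix $G=G(z)$ has rank three. The function $\tl(z,\cdot)$
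attains its minimum $0$ at $q=0$, with Hessian $2G^{\top}G$. So it is
uniformly strictly convex on the ball $|q|\le\varrho$ if $\varrho$ is
small. The $C^2$ distance from $\tF$ to $\tl(z,\cdot)$ is at most
$C\av{|\mu-z|(1+|\mu|)^5}$, which tends to zero with $\eps_0$. This
proves (a), with Hessian bounds that do not deteriorate as $\varrho$
decreases.

(b) By (a) and \eqref{close},
\[
  \Delta(q)\ge F(q)-F(\tq)\ge c|q-\tq|^2-C_1\tk^4 .
\]
Moreover $\tk^4\le8\min\{|\kappa|,|\tk|\}^4+8|q-\tq|^4$. As
$|q-\tq|\le2\varrho$, the last term is absorbed by the quadratic one if
$\varrho$ is small.

The ball $|q|\le\varrho$ is a neighborhood of the only contour that
contains $z$. By compactness, $\ell(z,\cdot)$ is bounded below by a
positive constant outside it. For every contour $\Gamma$,
\[
  \bigl|\sqrt{F(\Gamma)}-\sqrt{\ell(z,\Gamma)}\bigr|
  \le\av{|\mu-z|^2}^{1/2}.
\]
So $\Delta\ge c$ outside the ball if $\eps_0$ is small.

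(c) By (a) we have $|\nabla\tF(0)|\le C|\tq|$. Hence \eqref{score0}
gives
\[
  |G^{\top}\av Y|\le C|\tq|+C\av{(|\mu-z|+|\mu-z|^2)\,|Y|} .
\]
It remains to bound the component $Y^\perp$ of $Y$ orthogonal to the
columns of $G$. For $\mu\in\bar M$ the four vectors with entries $1$,
$\xi_i$, $|\mu_i|^2$ and $Y_i$ are linearly dependent. For $\mu$ near
$z$ the first three are independent, so $Y$ lies in their span. The
orthogonal projector onto this span is within $C|\mu-z|$ of the
projector onto the columns of $G$. Hence
$|Y^\perp|\le C|\mu-z|\,|Y|$. For $\mu$ away from $z$ this inequality
is trivial. Adding the two estimates and using the Cauchy--Schwarz
inequality, we obtain (c) when $\eps_0$ is small. \qed

\bigskip
\centerline{\sc References}

\medskip\noindent
Al-Sharadqah A and Chernov N (2009) Error analysis for circle fitting
algorithms. \emph{Electron. J. Statist.}, \textbf{3}, 886--911.

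\medskip\noindent
Al-Sharadqah A, Chernov N and Huang Q (2013) Errors-in-variables
regression and the problem of moments. \emph{Braz. J. Probab.
Statist.}, \textbf{27}, 401--415.

\medskip\noindent
Anderson T W (1976) Estimation of linear functional relationships:
approximate distributions and connections with simultaneous equations
in econometrics. \emph{J. R. Statist. Soc. B}, \textbf{38}, 1--36.

\medskip\noindent
Andrews I and Mikusheva A (2022) GMM is inadmissible under weak
identification. Preprint.

\medskip\noindent
Brown L D (1971) Admissible estimators, recurrent diffusions, and
insoluble boundary value problems. \emph{Ann. Math. Statist.},
\textbf{42}, 855--903.

\medskip\noindent
Chamberlain G (2007) Decision theory applied to an instrumental
variables model. \emph{Econometrica}, \textbf{75}, 609--652.

\medskip\noindent
Cheng C-L and Kukush A (2006) Non-existence of the first moment of the
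adjusted least squares estimator in multivariate errors-in-variables
model. \emph{Metrika}, \textbf{64}, 41--46.

\medskip\noindent
Chernov N (2009) Fitting circles to scattered data: parameter estimates
have no moments. arXiv:0907.0429.

\medskip\noindent
Chernov N and Lesort C (2004) Statistical efficiency of curve fitting
algorithms. \emph{Comp. Stat. Data Anal.}, \textbf{47}, 713--728.

\medskip\noindent
Farrell R H (1968) On a necessary and sufficient condition for
admissibility of estimators when strictly convex loss is used.
\emph{Ann. Math. Statist.}, \textbf{39}, 23--28.

\medskip\noindent
Fuller W A (1977) Some properties of a modification of the limited
information estimator. \emph{Econometrica}, \textbf{45}, 939--953.

\medskip\noindent
Karim\"aki V (1991) Effective circle fitting for particle trajectories.
\emph{Nucl. Instr. Meth. Phys. Res. A}, \textbf{305}, 187--191.

\medskip\noindent
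Le Cam L (1955) An extension of Wald's theory of statistical decision
functions. \emph{Ann. Math. Statist.}, \textbf{26}, 69--81.

\medskip\noindent
Sacks J (1963) Generalized Bayes solutions in estimation problems.
\emph{Ann. Math. Statist.}, \textbf{34}, 751--768.

\medskip\noindent
Stein C (1955) A necessary and sufficient condition for admissibility.
\emph{Ann. Math. Statist.}, \textbf{26}, 518--522.

\medskip\noindent
Tsukuma H (2018) Estimation in a simple linear regression model with
measurement error. arXiv:1804.03029.

\medskip\noindent
Zaman A (1981) Estimators without moments: the case of the reciprocal
of a normal mean. \emph{J. Econometrics}, \textbf{15}, 289--298.

\medskip\noindent
Zelniker E E and Clarkson I V L (2006) A statistical analysis of the
Delogne--K{\aa}sa method for fitting circles. \emph{Digit. Signal
Process.}, \textbf{16}, 498--522.

\end{document}
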